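\documentclass{amsart}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title[Universality of Tracking-Type Problems]{On the Universality of Tracking-Type Optimal Control Problems for Semilinear Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the $L^2$-tracking problem for $-\Delta y+f(y)=u$ on a bounded domain in dimension two or three. The control is unconstrained and acts on the whole domain, and $f$ is continuous, nondecreasing, and not affine. If $f$ grows at most linearly, we prove that every proper lower semicontinuous functional on $L^2$ is a $\Gamma$-limit of the objective, viewed as a function of the state and up to additive constants. Only the desired state is varied. Moreover, the set of optimal states can be placed arbitrarily close to any nonempty compact set, and local minimizers with prescribed optimality gaps can be placed near any finitely many states. The same holds if $|f|$ is comparable to a superlinear power at infinity, provided that the desired control is varied as well and, for cubic polynomials, that distances are measured in $L^r$ with $r<2$.
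\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The subject of this paper is the optimization landscape of the model problem
\begin{equation}\tag{P}\label{eq:P}
\min_{y\in H_0^1(\Omega),\,u\in L^2(\Omega)}\ \frac12\|y-y_d\|^2+\frac\nu2\|u-u_d\|^2
\quad\text{s.t. } -\Delta y+f(y)=u \text{ in }\Omega .
\end{equation}
Here and below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of $L^2(\Omega)$. We work under the following hypotheses:

\begin{assumption}\label{ass}~
\begin{enumerate}[label=(\roman*)]
\item $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded domain, and $\nu>0$ is fixed.
\item $f\colon\R\to\R$ is continuous, nondecreasing, and not affine, and $f(0)=0$.
\item One of the following growth conditions holds with constants $c,C>0$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $|f(s)|\le C(1+|s|)$. We then put $q:=1$ and fix any $u_0\in L^2(\Omega)$.
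\item $c|s|^q-C\le|f(s)|\le C(1+|s|)^q$ for some $q>1$. We then put $u_0:=0$.
\end{enumerate}
\item $X:=L^r(\Omega)$, where $r:=2$ unless $f$ is a cubic polynomial. In that case, $r\in[1,2)$ is arbitrary but fixed.
\end{enumerate}
\end{assumption}

We call the data $(y_d,u_d)$ \emph{permitted} if $y_d\in C_c^\infty(\Omega)$ and if $u_d=u_0$ in case (A) and $u_d\in C_c^\infty(\Omega)$ in case (B). Case (A) contains all globally Lipschitz continuous $f$, and its only free parameter is the desired state.

For affine $f$, problem \eqref{eq:P} is strictly convex. For certain classes of nonlinear $f$, uniqueness and global optimality can be certified if the adjoint state is small \cite{ADH}. Without smallness, uniqueness may fail. Pighin \cite{Pig} constructed boundary and interior control problems on a ball with two global minimizers, as well as problems with nonglobal local minimizers. Christof and Hafemeyer \cite{CH} deduced from Klee's theorem on Chebyshev sets \cite{Kle} that every non-affine, weak-to-weak continuous control-to-state map leads to at least two global minimizers for some $(y_d,u_d)$. Related results on training problems for neural networks can be found in \cite{Chr}. The argument of \cite{CH} needs both $y_d$ and $u_d$, and it gives no information on the position of the solutions or on the rest of the landscape. It leaves open which structure, if any, survives once convexity is lost.

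We show that, up to approximation, none survives. Under Assumption~\ref{ass}, \emph{every} proper lower semicontinuous functional on $X$ is a $\Gamma$-limit of objective functions of \eqref{eq:P} with permitted data, up to additive constants (Theorem~\ref{th:univ}). The limit may be nonlocal and nonconvex, although in case (A) we merely add affine terms to one fixed integral functional. As a consequence, one can prescribe finitely many states approximately as local minimizers, prescribe their optimality gaps exactly, and separate them by arbitrarily high barriers. In particular, the sets of optimal states are dense among all nonempty compact subsets of $X$ (Theorem~\ref{th:min}). No symmetry or boundary regularity of $\Omega$ and no differentiability of $f$ are required. We are not aware of an earlier result of this kind for a fixed optimal control problem.

The question is modeled on closure theorems in homogenization, in particular on the result of Camar-Eddine and Seppecher \cite{CS} for quadratic elastic energies, in which the coefficients of the operator are varied. Our proof uses several classical mechanisms. These are concentration near sets of zero capacity, as in \cite{CM}, and the generation of new terms by fast oscillations, which we iterate as in the saturation method of \cite{AS}. Polynomials need a separate argument, as they do in the approximation theory of neural networks \cite{LLPS}. For them, we encode a finite set by a chain of binary variables, an idea known from discrete optimization \cite{Ish}.

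The paper is organized as follows. Section~\ref{sec:2} introduces the notion of convergence and shows which terms can be added to the objective by passing to limits. Section~\ref{sec:3} contains the two main theorems and comments on them. Section~\ref{sec:4} gives examples, and Section~\ref{sec:5} lists the questions that remain open.

\section{Limits of Tracking-Type Functionals}\label{sec:2}

Let $D:=\{z\in H_0^1(\Omega)\mid\Delta z\in L^2(\Omega)\}$, endowed with the norm $\|\Delta z\|$. Since $d\le3$, this Hilbert space embeds continuously into $L^\infty(\Omega)$ and $H^2_{\rm loc}(\Omega)$, see \cite[Chapter~8]{GT}. Weakly convergent sequences in $D$ are therefore uniformly bounded and converge locally uniformly. By $\|\nabla z\|^2\le\|z\|\|\Delta z\|$, they also converge strongly in $H_0^1(\Omega)$. It is standard that $y\mapsto-\Delta y+f(y)$ is a bijection from $D$ to $L^2(\Omega)$. Hence \eqref{eq:P} amounts to minimizing
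\[
J_{y_d,u_d}(y):=\frac12\|y-y_d\|^2+\frac\nu2\|-\Delta y+f(y)-u_d\|^2,\qquad y\in D.
\]
Functionals on subsets of $X$ are always extended by $+\infty$. In particular, $F|_Z$ equals $F$ on $Z$ and $+\infty$ elsewhere. We set $E:=\nu^{-1}J_{0,u_0}$. The monotonicity of $f$ gives $\langle-\Delta z,f(z)\rangle\ge0$, and thus
\begin{equation}\label{eq:coerc}
\|\Delta z\|+\|z\|_{L^\infty}+\big\||z|^q\big\|\le C\,(1+E(z))^{1/2}\qquad\forall z\in D.
\end{equation}

We use $\Gamma$-convergence \cite{DM} together with a form of equicoercivity that is stable under linear perturbations.

\begin{definition}[Coercive $\Gamma$-Convergence]\label{def:conv}
Let $\F$ be the set of all proper $F\colon X\to(-\infty,\infty]$ with compact sublevel sets for which $F-k\|\cdot\|_X$ is bounded below for every $k\in\mathbb N$. For $F_n\in\F$ and a proper $F$, we write $F_n\to F$ if the following holds.
\begin{enumerate}[label=(\alph*)]
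\item If $n_1<n_2<\dots$ and $\sup_jF_{n_j}(y_j)<\infty$, then, after passing to a subsequence, $y_j\to y$ in $X$ for some $y$ with $F(y)\le\liminf_jF_{n_j}(y_j)$.
\item Every $y\in X$ is the limit of a sequence $y_n$ with $\limsup_nF_n(y_n)\le F(y)$.
\item For every $k$, the functionals $F_n-k\|\cdot\|_X$ are bounded below uniformly in $n$.
\end{enumerate}
\end{definition}

\begin{lemma}[Elementary Properties]\label{lem:basic}~
\begin{enumerate}[label=(\roman*)]
\item Limits belong to $\F$, and convergence is preserved if a continuous affine functional is added. The convergence is induced by a metric on $\F$ that satisfies $\dist(F,F(\phi+\cdot))\le4\|\phi\|_X$ for all $\phi\in X$.
\item If $F_n\in\F$ increases pointwise to a proper $F$, then $F_n\to F$.
\item Let $P_n,P\colon D\to\R$ satisfy $E+P_n\in\F$ and $P_n\ge-\frac12E-C$, and assume that $P_n(z_n)\to P(z)$ whenever $z_n\rightharpoonup z$ in $D$. Then $E+P_n\to E+P$.
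\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (b), the bounds in (c) pass to the limit. A sequence in a sublevel set of $F$ can be approximated by means of (b), and (a) then shows that this set is compact. The claim on affine functionals follows from (c).

To define the metric, let $\theta(s):=\log(1+e^{-s})$ and $\theta(\infty):=0$. Endow $X\times[0,\infty)$ with the pseudometric $\min\{\|y-y'\|_X+|t-t'|,\,t+t'\}$, which collapses $X\times\{0\}$ to a point. For $F\in\F$ and $k\in\mathbb N_0$, the set
\[
H_k(F):=\{(y,t)\mid 0\le t\le\theta(F(y)-k\|y\|_X)\}
\]
is compact. Condition (a) says that every sequence of points of the sets $H_0(F_{n_j})$ accumulates at a point of $H_0(F)$. Condition (b) says that every point of $H_0(F)$ is a limit of points of the sets $H_0(F_n)$. Together they are equivalent to convergence in the Hausdorff distance $d_H$. Further, (a)--(c) hold if and only if (a) and (b) hold for $F_n-k\|\cdot\|_X$ and $F-k\|\cdot\|_X$ for all $k$. We may thus take
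\[
\dist(F,F'):=\sum_{k\ge0}2^{-k}\min\{1,d_H(H_k(F),H_k(F'))\}.
\]
As $\theta$ is $1$-Lipschitz, a translation by $\phi$ moves $H_k(F)$ by at most $(1+k)\|\phi\|_X$.

(ii), (iii) Constant sequences give (b). Conditions (a) and (c) follow from $F_n\ge F_m$ for $n\ge m$ in (ii), and from \eqref{eq:coerc} and the weak lower semicontinuity of $E$ on $D$ in (iii).
\end{proof}

Let $\G$ be the closure in $\F$ of the set of all $\nu^{-1}J_{y_d,u_d}+c$ with permitted data and $c\in\R$. Our goal is to prove $\G=\F$. We write $F\simeq F'$ if $F'=F+\langle h,\cdot\rangle+c$ for some $h\in C_c^\infty(\Omega)$ and $c\in\R$. Such terms can be absorbed into $y_d$ and the additive constant, so $F\in\G$ and $F\simeq F'$ imply $F'\in\G$.

\begin{definition}[Realizable Potentials]
A potential is a continuous $W\colon\R\to\R$ with $|W(s)|\le C(1+|s|)^q$. Potentials converge boundedly if they converge locally uniformly and admit a common constant $C$. A translation invariant set $\K$ of potentials is realizable if the functional
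\[
z\mapsto E(z)+\sum_j\int_\Omega\alpha_jW_j(z)\dd x
\]
belongs to $\G$ for all finite families $W_j\in\K$ and $0\le\alpha_j\in C_c^\infty(\Omega)$.
\end{definition}

The next two lemmas provide the first potentials. In case (A), the control is needed to sustain a thin spike of the state, and the cost of doing so depends on the value of the surrounding state.

\begin{lemma}[Concentration]\label{lem:conc}
In case \textup{(A)}, the increments $f(\cdot+b)-f(\cdot+a)$, $a<b$, form a realizable set.
\end{lemma}

\begin{proof}
Let $\Psi$ be the fundamental solution of $-\Delta$, let $p_1,\dots,p_m\in\Omega$ be distinct, and let $\Theta_j\in C_c^\infty(\R)$. For large $n$, the function
\[
\phi_n(x):=\sum_j\Theta_j(\Psi(x-p_j)-n)
\]
belongs to $C_c^\infty(\Omega)$. It is uniformly bounded and supported in disjoint annuli that shrink to the points $p_j$. With $v:=-\Delta z+f(z)-u_0$ and $\delta_n:=f(\phi_n+z)-f(z)$, expanding the squares gives $E(\phi_n+\cdot)\simeq E+P_n$, where
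\[
P_n(z):=\langle v,\delta_n\rangle+\tfrac12\|\delta_n\|^2-\langle\Delta\phi_n,f(\phi_n+z)\rangle .
\]
Here we have used $\langle\Delta\phi_n,\Delta z\rangle=\langle\Delta^2\phi_n,z\rangle$. Since $\|\delta_n\|\le o(1)(1+\|z\|_{L^\infty})$, the first two terms of $P_n$ are bounded in modulus by $o(1)(1+E(z))$.

Near $p_j$, we have $\Delta\phi_n=\Theta_j''(\Psi-n)|\nabla\Psi|^2$, and $|\nabla\Psi|\dd S$ is the uniform probability measure on each level set of $\Psi$. By the coarea formula, the third term of $P_n$ equals
\[
-\sum_j\int_\R\Theta_j''(t)\,\frac1{|S_{j,t+n}|}\int_{S_{j,t+n}}f(\Theta_j(t)+z)\dd S\dd t,\qquad S_{j,t}:=\{\Psi(\cdot-p_j)=t\}.
\]
It is bounded by $C(1+\|z\|_{L^\infty})$. Lemma~\ref{lem:basic}(iii) now shows that $E+P_n$ converges to
\begin{equation}\label{eq:point}
z\mapsto E(z)+\sum_jW_{\Theta_j}(z(p_j)),\qquad W_\Theta(s):=-\int_\R\Theta''(t)f(\Theta(t)+s)\dd t .
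\end{equation}
Since $\dist(E+P_n,\G)\le4\|\phi_n\|_X\to0$, this functional lies in $\G$.

Consider a compactly supported, piecewise linear function that runs through the values $0,a,b,0$ with the slopes $O(\varepsilon)$, $\sigma>0$, and $O(\varepsilon)$. For its mollifications $\Theta$, the potentials $W_\Theta$ converge boundedly to
\[
\sigma\,(f(s+b)-f(s+a))+O(\varepsilon)(1+|s|).
\]
By Lemma~\ref{lem:basic}(iii), we may therefore replace the $W_{\Theta_j}$ in \eqref{eq:point} by arbitrary positive multiples of increments. Finally, we approximate the measures $\alpha_j\dd x$ weakly-$*$ by positive combinations of Dirac measures, located at pairwise distinct points of a fixed compact subset of $\Omega$, and apply Lemma~\ref{lem:basic}(iii) once more.
\end{proof}

If $f$ is a polynomial, then we are in case (B), the degree of $f$ is the odd number $q\ge3$, the leading coefficient $a_q$ is positive, and $r<q-1$. The translates of $f$ then span the polynomials of degree at most $q$.

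\begin{lemma}[Averaging]\label{lem:avg}
In case \textup{(B)}, let $W(x,s):=\sum_{j=1}^m\alpha_j(x)f(s+c_j)$ with $\alpha_j\in C_c^\infty(\Omega)$ and $c_j\in\R$. Then $E+\int_\Omega W(x,z)\dd x\in\G$. If $f$ is a polynomial, then also
\begin{equation}\label{eq:grad}
E+\int_\Omega\mu^{q-1}\big(|\nabla z|^2+a_qz^{q+1}\big)+W(x,z)\dd x\in\G\qquad\forall\mu\in C_c^\infty(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(x,t)$ and $B(x,t)$ be smooth, compactly supported in $x\in\Omega$, and $1$-periodic in $t$. Fix a unit vector $e$ and put $\phi_n(x):=\Phi(x,ne\cdot x)$ and $b_n(x):=B(x,ne\cdot x)$. For $u_d:=-\Delta\phi_n-b_n$, we have $\nu^{-1}J_{0,u_d}(\phi_n+\cdot)\simeq F_n$, where
\[
F_n(z):=\tfrac1{2\nu}\|z\|^2+\tfrac12\|-\Delta z+f(\phi_n+z)\|^2+\langle b_n,f(\phi_n+z)\rangle .
\]
We claim that $F_n$ converges to
\[
F_{\Phi,B}(z):=\tfrac1{2\nu}\|z\|^2+\tfrac12\|-\Delta z+\bar f(\cdot,z)\|^2+\int_\Omega\int_0^1B\,f(\Phi+z)\dd t\dd x,
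\]
where $\bar f(x,s):=\int_0^1f(\Phi(x,t)+s)\dd t$. Put $v:=-\Delta z+f(\phi_n+z)$. As $\phi_n$ is uniformly bounded, (B) yields
\[
\langle v,f(z)\rangle\ge\langle f(\phi_n+z),f(z)\rangle\ge c\big\||z|^q\big\|^2-C,
\]
and hence $\|f(\phi_n+z)\|+\|\Delta z\|\le C(1+\|v\|)$. Thus $F_n(z)\ge c\|\Delta z\|^2-C$ uniformly in $n$, which gives (c). If $z_n\rightharpoonup z$ in $D$, then $f(\phi_n+z_n)-f(\phi_n+z)\to0$ in $L^2(\Omega)$, and $f(\phi_n+z)$ and $b_nf(\phi_n+z)$ converge weakly to their averages in $t$. This gives (a). For (b), define $z_n\in D$ by $-\Delta z_n=-\Delta z+\bar f(\cdot,z)-f(\phi_n+z)$. Then $z_n\rightharpoonup z$ in $D$, and $-\Delta z_n+f(\phi_n+z_n)$ converges strongly. The claim follows, and we obtain
\begin{equation}\label{eq:dist}
\dist(F_{\Phi,B},\G)\le4\|\Phi\|_{L^r(\Omega\times(0,1))}.
\end{equation}

For small $\delta>0$, choose $\Phi$ bounded independently of $\delta$, zero for $t\in[\delta,1]$, and equal to $c_j$ on $\operatorname{supp}\alpha_j\times I_j$ for some intervals $I_j\subset(0,\delta)$. Let $B:=\sum_j\alpha_j(x)\beta_j(t)$ with $\beta_j\in C_c^\infty(I_j)$ of integral one. The last term of $F_{\Phi,B}$ is then $\int_\Omega W(x,z)\dd x$, and $|\bar f(x,s)-f(s)|\le C\delta(1+|s|)^q$. For $\delta\to0$, the first assertion follows from \eqref{eq:coerc}, \eqref{eq:dist}, and Lemma~\ref{lem:basic}(iii).

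If $f$ is a polynomial, choose an odd $\omega\in C_c^\infty(-1,1)$ with $qa_q\int\omega^{q-1}=1$, and add to $\Phi$ the periodic extension of
\[
\delta^{-1/(q-1)}\mu(x)\,\omega\big((t-\tfrac12)/\delta\big).
\]
Its $L^r$-norm tends to zero because $r<q-1$. It changes $\bar f$ by
\[
\sum_{k=1}^q\delta^{1-k/(q-1)}\mu^k\,\frac{f^{(k)}(s)}{k!}\int\omega^k=M(x)(s+s_0)+o(1)(1+|s|)^q,
\]
where $M:=\mu^{q-1}$ and $s_0$ is a constant. Note that the term with $k=q$ vanishes since $q$ is odd. Letting $\delta\to0$ as before, we find that $\G$ contains
\[
E(z)+\langle-\Delta z+f(z),M(z+s_0)\rangle+\tfrac12\|M(z+s_0)\|^2+\int_\Omega W(x,z)\dd x .
\]
We have $\langle-\Delta z,Mz\rangle=\int_\Omega M|\nabla z|^2-\frac12z^2\Delta M\dd x$. The last functional therefore differs from \eqref{eq:grad} by the integral of a polynomial in $z$ of degree at most $q$ with coefficients in $C_c^\infty(\Omega)$. This term can be absorbed into $W$.
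\end{proof}

Rapidly oscillating coefficients produce new potentials from known ones:

\begin{lemma}[Oscillation]\label{lem:osc}
Let $P\colon D\to\R$ be weakly sequentially continuous with $P\ge-\frac14E-C$. Let $V(x,s)$ be smooth and zero for $x$ outside a compact subset of $\Omega$, and assume that
\begin{equation}\label{eq:oscbound}
\big\|\Delta[V(\cdot,z)]\big\|_{L^1}\le\tfrac14E(z)+C\qquad\forall z\in D.
\end{equation}
Then, for every unit vector $e$,
\[
E+P+\int_\Omega2n^2\cos(ne\cdot x)V(x,z)\dd x\ \to\ E+P-\int_\Omega\partial_sV(x,z)^2\dd x .
\]
\end{lemma}

\begin{proof}
The oscillating term equals $-2\int_\Omega\cos(ne\cdot x)\Delta[V(x,z)]\dd x$. The functionals on the left are thus bounded below by $\frac14E-C$, which gives (c) and the compactness in (a).

Let $z_n\rightharpoonup z$ in $D$. Then $\Delta[V(\cdot,z_n)]-\partial_sV(\cdot,z)\Delta z_n$ converges strongly in $L^1(\Omega)$. Put
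\[
v_n:=-\Delta z_n+f(z_n)-u_0,\qquad w_n:=2\cos(ne\cdot x)\,\partial_sV(x,z).
\]
By the Riemann--Lebesgue lemma, the oscillating term at $z_n$ is $\langle w_n,v_n\rangle+o(1)$. We also have $w_n\rightharpoonup0$ and $\frac12\|w_n\|^2\to\|\partial_sV(\cdot,z)\|^2$. The identity
\[
\tfrac12\|v_n\|^2+\langle w_n,v_n\rangle=\tfrac12\|v_n+w_n\|^2-\tfrac12\|w_n\|^2
\]
now gives (a). It gives (b) for the choice $-\Delta z_n:=-\Delta z-w_n$.
\end{proof}

We now iterate this construction. Let $C_b^\infty(\R)$ be the space of smooth functions whose derivatives of all orders $k\ge0$ are bounded.

\begin{proposition}[An Algebra of Potentials]\label{prop:alg}
If $f$ is not a polynomial, then there is a realizable algebra $\A\subset C_b^\infty(\R)$ that contains the constants and a nonconstant function.
\end{proposition}

\begin{proof}
We start from the affine functions, together with the increments of $f$ in case (A) and the translates of $\pm f$ in case (B). This set is realizable by Lemmas~\ref{lem:conc} and \ref{lem:avg}. By Zorn's lemma, it lies in a maximal realizable set $\K$. Maximality and Lemma~\ref{lem:basic}(iii) imply that $\K$ is a convex cone that is closed under bounded convergence. Set $\A:=\K\cap C_b^\infty(\R)$.

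\emph{Step 1. If $G$ is continuous and grows at most linearly, and if $G(\cdot+b)-G(\cdot+a)\in\K$ for all $a<b$, then $\pm G\in\K$.}
Let $\chi\in C_c^\infty(1,2)$ be a probability density, and put $G_L^\pm(s):=\int\chi(t)G(s\pm Lt)\dd t$ for $L\ge1$. Approximation by Riemann sums gives $G_L^+-G\in\K$ and $G-G_L^-\in\K$. Moving derivatives onto $\chi$, we get
\[
|(G_L^\pm)^{(k)}(s)|\le CL^{-k}(L+|s|),\qquad k=0,1,2.
\]
Hence $|G_L^\pm(s)-G_L^\pm(0)|\le C|s|$, by the bound for $k=1$ if $|s|\le L$ and by that for $k=0$ otherwise. Along a sequence $L\to\infty$, the functions $G_L^\pm-G_L^\pm(0)$ thus converge boundedly to linear functions. As $\K$ contains all affine functions, the claim follows.

In particular, $\pm f\in\K$ in both cases. If $g\in\A$ has the primitive $G$, then the increments $\int_a^bg(\cdot+t)\dd t$ of $G$ lie in $\K$, so $\pm G\in\K$. Difference quotients then give $-g\in\K$. Thus $\A$ is a vector space.

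\emph{Step 2. $\A$ is an algebra.}
By maximality and polarization, it suffices to show that $\K\cup\{-g^2\mid g\in\A\}$ is realizable. Let $P$ be a finite sum of terms $\int_\Omega\alpha W(z)\dd x$ with $W\in\K$ and $0\le\alpha\in C_c^\infty(\Omega)$. Let $g_1,\dots,g_m\in\A$ have the primitives $G_i$, and let $0\le\alpha_i\in C_c^\infty(\Omega)$.

By smoothing combinations of Dirac measures, we find $\beta_{i,k}\in C_c^\infty(\Omega)$ with $\beta_{i,k}^2\dd x\to\alpha_i\dd x$ weakly-$*$ as $k\to\infty$. We can arrange that their supports lie in a fixed compact set, are disjoint for different $i$, and have measures tending to zero. Then $\|\beta_{i,k}\|_{L^{3/2}}\to0$. For $V_k(x,s):=\sum_i\beta_{i,k}(x)G_i(s)$, the embedding of $D$ into $W^{1,6}_{\rm loc}(\Omega)$ yields
\[
\big\|\Delta[V_k(\cdot,z)]\big\|_{L^1}\le C_k(1+\|\Delta z\|)+C\sum_i\|\beta_{i,k}\|_{L^{3/2}}\|\Delta z\|^2
\]
with $C$ independent of $k$. So \eqref{eq:oscbound} holds for each large $k$. Since $\pm G_i\in\K$, the oscillating functionals of Lemma~\ref{lem:osc} belong to $\G$. Therefore
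\[
E+P-\sum_i\int_\Omega\beta_{i,k}^2\,g_i(z)^2\dd x\in\G .
\]
By Lemma~\ref{lem:basic}(iii), we may let $k\to\infty$ and replace $\beta_{i,k}^2$ by $\alpha_i$.

\emph{Step 3. $\A$ contains a nonconstant function.}
The tempered distribution $f$ is not a polynomial, so its Fourier transform is not supported in $\{0\}$. Hence there is a real Schwartz function $\eta$ with $\hat\eta\in C_c^\infty(\R\setminus\{0\})$ and $h:=\eta*f\ne0$. Riemann sums show that $\pm h\in\K$. Choose $t_n$ such that $|h(t)|(1+|t|/n)^{-q}$ is at least half its supremum at $t=t_n$. Then
\[
h_n:=h(\cdot+t_n)/h(t_n)\in\K,\qquad h_n(0)=1,\qquad|h_n(s)|\le2(1+|s|/n)^q .
\]
Let $\zeta$ be a Schwartz function with integral zero and $\zeta*\eta=\eta$. Since $h_n=\zeta*h_n$, the $h_n$ are locally equicontinuous. A subsequence converges boundedly to some $g\in\K$ with $|g|\le2$, $g(0)=1$, and $g=\zeta*g$. The last identity shows that $g\in C_b^\infty(\R)$ and that $g$ is not constant.
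\end{proof}

Step 3 fails for polynomials. For them, we construct pointwise constraints directly.

\begin{proposition}[Discrete Point Constraints]\label{prop:poly}
Let $f$ be a polynomial, let $p_1,\dots,p_m\in\Omega$ be distinct, and let $A_1,\dots,A_m\subset\R$ be finite sets with at least two elements each. Then $E|_Z\in\G$ for $Z:=\{z\in D\mid z(p_j)\in A_j\ \forall j\}$.
\end{proposition}

\begin{proof}
The construction takes place independently in disjoint balls around the points $p_j$. To ease notation, we describe it for one point $p$ and one set $A=\{s_1<\dots<s_N\}$. Fix $N-1$ balls of equal radius whose closures are disjoint and lie in the open unit ball. The map $x\mapsto p+\rho x$ sends them to balls $B_1,\dots,B_{N-1}$ in $B:=B_\rho(p)$. Let $O_l$ be the open ball concentric with $B_l$ of half the radius, and let $O_0:=B\setminus\bigcup_l\overline{B_l}$, which is connected. Let $Z_\rho$ be the set of all $z\in D$ that equal a constant $s\in\R$ on $O_0$ and a constant $\sigma_l\in\{s_l,s_{l+1}\}$ on each $O_l$, $l\ge1$.

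\emph{Step 1. We have $(E+R(s,\sigma))|_{Z_\rho}\in\G$ whenever $R$ is the sum of a quadratic polynomial in $s$ and an affine function of $\sigma$.}
Let $k:=(q+3)/2\le q$ and $V(x,t):=\beta(x)t^k/k$ with $\beta\in C_c^\infty(\Omega)$. Since $u_0=0$,
\begin{equation}\label{eq:Epoly}
E(z)=\int_\Omega\tfrac12|\Delta z|^2+f'(z)|\nabla z|^2+\tfrac12f(z)^2+\tfrac1{2\nu}z^2\dd x .
\end{equation}
The function $|\Delta[V(\cdot,z)]|$ is bounded by a multiple of
\[
|z|^k+|z|^{k-1}(|\nabla z|+|\Delta z|)+|z|^{k-2}|\nabla z|^2 .
\]
We have $k-1<q$, $|z|^{k-2}\le\varepsilon f'(z)+C_\varepsilon$, and $\|\nabla z\|^2\le\|z\|\|\Delta z\|\le\varepsilon E(z)+C_\varepsilon$ for every $\varepsilon>0$. Young's inequality thus gives \eqref{eq:oscbound}. By Lemma~\ref{lem:osc}, the functional \eqref{eq:grad} remains in $\G$ if we subtract $\int_\Omega\beta^2z^{q+1}\dd x$.

Choose $0\le\mu_l\in C_c^\infty(\Omega)$ with $\{\mu_l>0\}=O_l$. Take $\mu:=n\sum_{l\ge0}\mu_l$ and $\beta:=\sqrt{a_q}\,(n\mu_0)^{(q-1)/2}$. The polynomial
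\[
\pi_l(t):=(t-s_l)^2(t-s_{l+1})^2(1+t^2)^{(q-3)/2}
\]
is monic of degree $q+1$. Hence, for every $W$ as in Lemma~\ref{lem:avg}, $\G$ contains
\[
E+\int_\Omega W(x,z)\dd x+n^{q-1}\int_\Omega\mu_0^{q-1}|\nabla z|^2+\sum_{l\ge1}\mu_l^{q-1}\big(|\nabla z|^2+a_q\pi_l(z)\big)\dd x .
\]
The last integral is nonnegative and vanishes precisely on $Z_\rho$. We choose $W$ with coefficients supported in the sets $O_l$ such that $\int_\Omega W(x,z)\dd x=R(s,\sigma)$ on $Z_\rho$. Lemma~\ref{lem:basic}(ii) then proves the claim.

\emph{Step 2. Choice of $R$.}
Define
\[
Q(s,\sigma):=\sum_{l=1}^{N-1}(s-\sigma_l)^2-\sum_{l=2}^{N-1}(s-s_l)^2 .
\]
The sequence $l\mapsto(s-s_l)^2$ first decreases and then increases. This implies
\[
\min_\sigma Q(s,\sigma)=\min_i(s-s_i)^2 .
\]
The zeros of $Q$ are the points $(s_i,\sigma^i)$, where $\sigma^i_l:=s_{l+1}$ for $l<i$ and $\sigma^i_l:=s_l$ for $l\ge i$. Each $Q(\cdot,\sigma)$ is a monic quadratic polynomial. It thus equals $(s-s_i)^2$ for $\sigma=\sigma^i$ and has a positive minimum for all other $\sigma$.

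Let $w_l$ minimize $\frac12\|\Delta w\|^2$ among all $w\in H_0^2(B_l)$ with $w=1$ on $O_l$. By scaling, the minimal value is $\kappa_\rho=\kappa\rho^{d-4}$ with $\kappa>0$, the $w_l$ are uniformly bounded, and $\|\nabla w_l\|^2=O(\rho^{d-2})$. For $z\in Z_\rho$, let $E_B(z)$ be the integral in \eqref{eq:Epoly} taken over $B$. Then
\[
T_0(z):=E_B(z)-\kappa_\rho\sum_{l=2}^{N-1}(s-s_l)^2\ge\kappa_\rho Q(s,\sigma).
\]
Put $m_i:=\inf\{T_0(z)\mid z\in Z_\rho,\ \sigma=\sigma^i\}$. A function that equals $s_i+\sum_l(\sigma^i_l-s_i)w_l$ in $B$ shows that $0\le m_i\le C$ uniformly in $\rho$. The vectors $\sigma^1,\dots,\sigma^N$ are affinely independent. So there is an affine function $\ell_\rho$ with uniformly bounded coefficients and $\ell_\rho(\sigma^i)=m_i$. Set $T:=T_0-\ell_\rho(\sigma)$. As $\kappa_\rho\to\infty$, we have for small $\rho$
\begin{equation}\label{eq:T}
T\ge0\quad\text{and}\quad T\ge\kappa_\rho\min_i(s-s_i)^2-C\qquad\text{on }Z_\rho .
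\end{equation}
By Step 1, $F_\rho:=(E-E_B+T)|_{Z_\rho}$ belongs to $\G$.

\emph{Step 3. We have $F_\rho\to E|_Z$ as $\rho\to0$.}
From \eqref{eq:T}, we get $s^2\le C(1+T)$ and hence $\|\Delta z\|_{L^2(B)}^2\le2E_B(z)\le C\kappa_\rho(1+T)$. Since $z-s\in H_0^2(B)$, Poincar\'e's inequality yields
\begin{equation}\label{eq:inner}
\|z\|_{L^2(B)}^2\le C\rho^d(1+T(z))\qquad\forall z\in Z_\rho.
\end{equation}
Thus $\|z\|^2\le C(1+F_\rho(z))$, which gives (c).

Suppose that $F_\rho(z_\rho)$ is bounded above. Let $\hat z_\rho\in D$ equal $z_\rho$ outside $B$ and the constant $s$ in $B$. Then $\|z_\rho-\hat z_\rho\|\to0$ by \eqref{eq:inner}, and $E(\hat z_\rho)\le F_\rho(z_\rho)+O(\rho^d)$. By \eqref{eq:T}, every weak accumulation point $z$ of $\hat z_\rho$ in $D$ satisfies $z(p)\in A$. This gives (a).

For (b), note that the functions which are constant near $p$ form a dense subspace of $D$. Indeed, by local mollification it suffices to approximate a $z$ that is smooth near $p$. If $\chi$ is a cutoff function equal to one near the origin, then $\chi((\cdot-p)/\varepsilon)(z-z(p))$ is bounded in $D$ because $d\ge2$, and it tends weakly to zero as $\varepsilon\to0$.

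Now let $z\in D$ with $z(p)=s_i$. Choose $z_\rho'\in Z_\rho$ with $\sigma=\sigma^i$ and $T(z_\rho')\le\rho$. Its constant $s$ tends to $s_i$, since $\kappa_\rho(s-s_i)^2\le C$. By density, and after adding a small multiple of a fixed cutoff function, we find $\hat z_\rho\to z$ in $D$ with $\hat z_\rho=s$ in $B$. The function that equals $z_\rho'$ in $B$ and $\hat z_\rho$ elsewhere lies in $Z_\rho$, converges to $z$ by \eqref{eq:inner}, and satisfies (b).
\end{proof}

\section{Universality and Prescribed Minimizers}\label{sec:3}

The results above allow us to force $z(x)$ to agree with one of finitely many given functions at every point $x$. States with finite cost have no kinks, so they cannot switch between functions whose graphs cross transversally. This turns a pointwise constraint into a nonlocal one and leads to our first main result.

\begin{theorem}[Universality]\label{th:univ}
Let Assumption~\ref{ass} hold, and let $F\colon X\to(-\infty,\infty]$ be proper and lower semicontinuous. Then there are permitted data $(y_{d,n},u_{d,n})$ and constants $c_n$ such that $J_{y_{d,n},u_{d,n}}+c_n$ $\Gamma$-converges to $F$ in $X$. If $F\in\F$, then the convergence holds in the sense of Definition~\ref{def:conv}.
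\end{theorem}

\begin{proof}
If $f$ is not a polynomial, fix a nonconstant $g\in\A$ from Proposition~\ref{prop:alg}, and let $\Pi$ be its group of periods. This is a discrete, possibly trivial, subgroup of $\R$. If $f$ is a polynomial, let $\Pi:=\{0\}$. We call $y_1,\dots,y_N\in D\cap C^\infty(\Omega)$, $N\ge2$, \emph{transversal} if they are linearly independent and if every $\pi\in\Pi$ is a regular value of $y_i-y_j$ for all $i\ne j$.

\emph{Step 1. Transversal tuples are dense in $X^N$.}
Let $\eta_1,\dots,\eta_N\in C_c^\infty(\Omega)$ be linearly independent, and let $\tau\in D$ solve $-\Delta\tau=1$. Then $\tau$ is smooth and positive in $\Omega$. By Sard's theorem, for almost all $t\in\R^N$, the number $t_j-t_i$ is a regular value of $(\eta_i-\eta_j-\pi)/\tau$ for all $i\ne j$ and all $\pi\in\Pi$. If such a $t$ is small, then the functions $y_i:=\eta_i+t_i\tau$ are transversal.

\emph{Step 2. For a transversal tuple, we have $E|_Z\in\G$, where}
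\[
Z:=\{z\in D\mid z(x)\in\{y_1(x),\dots,y_N(x)\}+\Pi\ \ \forall x\in\Omega\}.
\]
Suppose first that $f$ is not a polynomial. Let $(t_k)$ enumerate $\mathbb Q$, and let $0\le\alpha_n\in C_c^\infty(\Omega)$ increase pointwise to $+\infty$. Define
\[
P_n(z):=\int_\Omega\alpha_n\prod_{i=1}^N\sum_{k=1}^n\big(g(z+t_k)-g(y_i+t_k)\big)^2\dd x .
\]
The integrand is a finite sum of terms $\alpha(x)W(z)$ with $\alpha\in C_c^\infty(\Omega)$ and $W\in\A$. As $\A$ is a realizable vector space, $E+P_n\in\G$. The sequence $P_n$ is nondecreasing, vanishes on $Z$, and tends to $+\infty$ on $D\setminus Z$. Lemma~\ref{lem:basic}(ii) gives the claim.

If $f$ is a polynomial, choose a dense sequence of distinct points $p_j\in\Omega$ with $y_1(p_j)\ne y_2(p_j)$. Apply Proposition~\ref{prop:poly} to $p_1,\dots,p_m$ and $A_j:=\{y_1(p_j),\dots,y_N(p_j)\}$, and let $m\to\infty$. The claim follows from Lemma~\ref{lem:basic}(ii) and the continuity of the elements of $D$.

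\emph{Step 3. We have $Z=\{y_1,\dots,y_N\}$.}
Let $z\in Z$. Since $z$ and the $y_i$ are bounded, $z$ meets only finitely many of the functions $y_i+\pi$, say $b_1,\dots,b_L$. Almost everywhere on $\{z=b_l\}$, we have $\nabla z=\nabla b_l$. By transversality, the vectors $(b_l(x_0),\nabla b_l(x_0))$ are pairwise distinct for every $x_0\in\Omega$. Choose $\zeta\in C_c^\infty(\R^{1+d})$ equal to $l$ near the $l$-th of them. On a small ball around $x_0$, the function $\zeta(z,\nabla z)$ is integer-valued and of class $H^1$. It is therefore constant, and $z$ coincides with a single $b_l$ near $x_0$. As $\Omega$ is connected, $z=y_i+\pi$ in $\Omega$ for one $i$ and one $\pi$. From $z-y_i\in H_0^1(\Omega)$, we get $\pi=0$.

\emph{Step 4. Conclusion.}
By linear independence, the numbers $\langle h,y_i\rangle$ can be prescribed freely with $h\in C_c^\infty(\Omega)$. Steps 2 and 3 thus show that $\G$ contains every functional that is finite precisely on a transversal tuple. By Step 1, it contains every proper functional that is finite at only finitely many points. (A single point is obtained by letting a second value increase to $+\infty$.)

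Let $(z_i,t_i)$ be a dense sequence in the epigraph of $F$, and put $F_n:=F|_{\{z_1,\dots,z_n\}}$. Then $F_n\ge F$, and $F_n$ $\Gamma$-converges to $F$. If $F\in\F$, then even $F_n\to F$. Since $\nu^{-1}F_n\in\G$, there are permitted data and constants with $\dist(J_{y_{d,n},u_{d,n}}+c_n,F_n)\le1/n$. This proves the assertion for $F\in\F$. For general $F$, the Hausdorff distance between the sets $H_0$ of the two sequences tends to zero, so both sequences have the same $\Gamma$-limit.
\end{proof}

$\Gamma$-convergence alone does not ensure that every minimizer of the limit is approximated by exact minimizers. A finite-dimensional correction of $y_d$ achieves this.

\begin{theorem}[Prescribed Local and Global Minimizers]\label{th:min}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $U_1,\dots,U_N$ be pairwise disjoint open balls in $X$. Let $\gamma_1,\dots,\gamma_N\in\R$ satisfy $\min_i\gamma_i=0$, and let $\Lambda>\max_i\gamma_i$. Then there are permitted data such that $J:=J_{y_d,u_d}$ attains its minimum on each $U_i$ and
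\[
\min_{U_i}J=\min_XJ+\gamma_i\quad\forall i,\qquad J\ge\min_XJ+\Lambda\quad\text{on }X\setminus\bigcup_iU_i .
\]
\item For every nonempty compact $K\subset X$ and every $\varepsilon>0$, there are permitted data such that the set of globally optimal states of \eqref{eq:P} has Hausdorff distance at most $\varepsilon$ from $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose linearly independent $y_i\in U_i$ and $h_j\in C_c^\infty(\Omega)$ with $\int_\Omega h_jy_i\dd x=\delta_{ij}$. Let $F(y_i):=\gamma_i$ and $F:=+\infty$ elsewhere. Then $F\in\F$, and Theorem~\ref{th:univ} provides $F_n=J_{y_{d,n},u_{d,n}}+c_n\to F$. For $t\in[-1,1]^N$, define
\[
F_n^t:=F_n+\sum_jt_j\langle h_j,\cdot\rangle,\qquad v_i^n(t):=\inf_{U_i}F_n^t .
\]
If $t_n\to t$, then Definition~\ref{def:conv} shows that $F_n^{t_n}$ converges to the functional with the values $\gamma_i+t_i$ at $y_i$ and $+\infty$ elsewhere. Consequently, uniformly in $t$,
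\[
v_i^n(t)\to\gamma_i+t_i\qquad\text{and}\qquad\inf_{X\setminus\bigcup_iU_i}F_n^t\to\infty .
\]
Fix a large $n$. The function $v^n$ is continuous because the $U_i$ are bounded, and $t\mapsto t+\gamma-v^n(t)$ maps $[-1,1]^N$ into itself. Brouwer's theorem yields a $t$ with $v^n(t)=\gamma$. For this $t$, we also have $F_n^t\ge\Lambda$ outside the balls, and in particular on their boundaries. Since $F_n^t$ has compact sublevel sets, the infima $v_i^n(t)$ are attained. Finally, $F_n^t$ equals $J_{y_d,u_{d,n}}$ up to a constant, where $y_d:=y_{d,n}-\sum_jt_jh_j$.

(ii) Apply (i) with $\gamma=0$ to disjoint balls of radius at most $\varepsilon/2$ around the points of a finite $\varepsilon/2$-net in $K$.
\end{proof}

\begin{remark}~
\begin{enumerate}[label=(\roman*)]
\item The control-to-state map is continuous from $L^2(\Omega)$ to $X$. The minimizers in Theorem~\ref{th:min}(i) are therefore local solutions of \eqref{eq:P} also with respect to the $L^2$-norm of the control. Thus \eqref{eq:P} can have arbitrarily many global solutions and, at the same time, arbitrarily many local solutions with arbitrarily large optimality gaps.
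\item For affine $f$, all $J_{y_d,u_d}$ are strictly convex and all their $\Gamma$-limits are convex. Within the growth classes (A) and (B), there is hence nothing between convexity for all data and universality.
\item The conclusions do not follow from the abstract hypotheses of \cite{CH}. For instance, for the control-to-state map $S(u)=|u|$ on $\R$, the quadratic tracking problem never has more than two local minimizers. Our proof uses that the same nonlinearity acts independently at many points of $\Omega$.
\item The data that we construct are smooth, but they concentrate and oscillate, and we give no bound on their norms. There is no conflict with criteria such as that of \cite{ADH}. Rather, our results show that such criteria must restrict the data, however weak the nonlinearity and however large $\nu$ may be.
\end{enumerate}
\end{remark}

\section{Concrete Examples}\label{sec:4}

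In the following examples, $\Omega\subset\R^d$, $d\in\{2,3\}$, is any bounded domain and $\nu>0$ is arbitrary.

\begin{example}[A Nonsmooth Semilinear Equation]
The function $f(y)=\max(0,y)$, studied in \cite{CMWC}, satisfies \textup{(A)}. By \cite[Example~3.2]{CH}, problem \eqref{eq:P} has at least two solutions for some pair $(y_d,u_d)$. Theorem~\ref{th:min} applies with the customary choice $u_d=0$. Given $y_1,\dots,y_N\in L^2(\Omega)$ and $\varepsilon>0$, it yields a $y_d\in C_c^\infty(\Omega)$ for which there is an optimal state within $\varepsilon$ of each $y_i$ and no optimal state elsewhere.
\end{example}

\begin{example}[Penalization of the Obstacle Problem]
Let $u_d=0$, and replace the state equation by the obstacle problem
\[
-\Delta y=u+\lambda,\qquad y\in D,\qquad y\ge0,\qquad\lambda\ge0,\qquad\lambda y=0 .
\]
Since $\Delta y=0$ a.e.\ on $\{y=0\}$, we have $\|u\|^2=\|\Delta y\|^2+\|\lambda\|^2$. The control problem thus reduces to a strictly convex problem for $y$ and is uniquely solvable for every $y_d$, cf.\ \cite{CW}. The usual penalization $-\Delta y+\gamma\min(0,y)=u$, in contrast, falls under \textup{(A)}. For every fixed $\gamma>0$, the penalized control problem with $u_d=0$ is universal in the sense of Theorems~\ref{th:univ} and \ref{th:min}.
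\end{example}

\begin{example}[Small Analytic Perturbations]
The functions $f(y)=\delta\arctan y$ and $f(y)=y+\delta\sin y$ satisfy \textup{(A)} for all $\delta\in(0,1]$. An arbitrarily small analytic perturbation of a linear-quadratic problem therefore suffices for universality with a fixed desired control.
\end{example}

\begin{example}[Power Nonlinearities]
Consider $f(y)=\operatorname{sgn}(y)|y|^p$. For $0<p<1$, both theorems hold in $L^2(\Omega)$ with a fixed $u_d$. For $p>1$ and $p\ne3$, they hold in $L^2(\Omega)$ with $y_d,u_d\in C_c^\infty(\Omega)$. For the textbook equation $-\Delta y+y^3=u$, they hold with such data in $L^r(\Omega)$ for every $r\in[1,2)$.
\end{example}

\section{Concluding Remarks}\label{sec:5}

For the equations in Assumption~\ref{ass}, the nonuniqueness found in \cite{CH} is the simplest instance of a general fact: the tracking problem approximates every lower semicontinuous minimization problem on $X$. This is a statement about approximation. It does not tell which compact sets occur exactly as solution sets, nor how large the data have to be to produce a given landscape.

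Several cases remain open. For superlinear $f$, and in particular for $f(y)=y^3$, we do not know whether the desired control can be kept fixed. We also do not know whether $r=2$ is possible for cubic polynomials. Nonlinearities of exponential growth and the dimensions $d=1$ and $d\ge4$ are not covered. Finally, the proofs use that every element of $D$ is an attainable state. Problems with control constraints, localized controls, or boundary controls need further arguments.

\end{document}
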